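# Global minimization under quadratic growth via the Hilfer derivative with random terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fractional gradient methods are often said to escape local minima. We prove a global convergence theorem for the short-memory method built on the Hilfer derivative of order $0<\alpha<1$ and type $\mu<1$, with one added rule: in each coordinate, the terminal is replaced by its mirror image with probability $q\in]0,1/2]$. Let $\ell:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient, minimum value zero, and quadratic growth. Its spurious local minima may even accumulate at the global one. Applied to $\ell^{(1+\alpha)/2}$ with a small constant step size, the method converges to a global minimizer almost surely, at a linear rate and from every starting point, provided that

$$\frac{(1+\alpha)(1+\alpha-2q)}{q(1-\alpha)(1-\alpha+2\alpha q)}>d-2 .$$

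This holds for all small $q$. If the inequality is reversed and the minimizer is unique, the iterates diverge. For periodic functions with a smooth manifold of minimizers, the convergence threshold is the same with the codimension in place of $d$. With the Caputo type $\mu=1$, or with $q=0$, the method is trapped by local minima at small step sizes.

**Keywords:** Fractional gradient method; Hilfer derivative; Global optimization; Quadratic growth; Hardy inequality.

**MSC 2020:** 26A33; 90C26; 65K05; 60J05.

## 1 Introduction

A fractional gradient method (FGM) replaces the partial derivatives in gradient descent by derivatives of order $\alpha\in]0,1[$. An early reason for doing so was that the iterates can pass over local extrema [12]. Since a fixed terminal leads to the wrong limit, Chen et al. [4] and Wei et al. [15] moved the terminal to an earlier iterate. Vieira, Rodrigues and Ferreira [14] extended this method to the ψ-Hilfer derivative of type $\mu\in[0,1]$. The theorems on the discrete methods in [14, 15] assume that the iterates converge. Aggarwal [1] proved unconditional rates for a Caputo method with other terminals, which in the nonconvex case concern stationarity. We know of no theorem showing that an FGM finds a global minimum in the presence of spurious local ones. Nonconvex targets are among the open directions listed in [15].

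Our starting point is a term in formula (45) of [14]. For $\mu<1$, the Hilfer derivative over an interval of length $h$ contains $f\,h^{-\alpha}/\Gamma(1-\alpha)$, which involves the value of the target function $f$. This term is absent for $\mu=1$, and it is discarded in the implemented algorithms of [14]. It prevents convergence to any point where $f\neq0$, so it distinguishes global from local minima when $\min f=0$. By itself it only makes the iterates oscillate inside a well. We show that occasional reflections of the terminal turn this oscillation into a convergent global search.

We consider functions $\ell$ with Lipschitz gradient, minimum value zero and quadratic growth. The method is applied, with a small constant step size and a prescribed initial memory length, to $f=\ell^{p/2}$. Here $p=1+\alpha$, and $p=2$ is also allowed if $\ell$ is bounded. For a reflection probability $q\in]0,1/2]$, the outcome is decided by the number

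$$\gamma=p\,b,\qquad b=\frac{1+\alpha-2q}{q(1-\alpha)(1-\alpha+2\alpha q)}. \tag{1}$$

If $\gamma>d-2$, the iterates converge almost surely to a global minimizer (Theorem 5.1). The rate is linear for $p=1+\alpha$, while $\ell(x_k)=k^{-(1+\alpha)/(1-\alpha)+o(1)}$ for $p=2$ (Theorem 5.3). If the minimizers form a smooth manifold of codimension $m$, convergence fails almost surely for $\gamma<m-2$. For periodic $\ell$ it holds for $\gamma>m-2$ (Theorem 5.4). Thus the threshold does not depend on the number or depth of the spurious minima, although the admissible step size depends on the function. With restarts, a lower bound can replace the minimum value (Corollary 5.2).

The reason for these results is that the iterates behave like a Langevin diffusion for the potential $\ln f$ at inverse temperature $b$, which does not depend on the step size. Up to a time change, this diffusion appears as a model of stochastic gradient descent in Mori et al. [10] and Wojtowytsch [17]. The latter identified its power-law invariant densities, discussed their integrability in terms of the codimension, and used Poincaré–Hardy inequalities to study convergence to equilibrium.

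Among discrete algorithms, simulated annealing converges with logarithmic cooling [6]. Noise that depends on the function value gives an algebraic rate in [5] and a linear rate in [16]. These two results use strong convexity or a Polyak–Łojasiewicz inequality near the minimizers. We need neither. Quadratic growth is the weakest of the conditions compared in [8], and it allows spurious minima in every neighborhood of a global one. Our proofs use perturbed test functions (see [9]) and Ancona's idea of obtaining a strict supersolution from a Hardy inequality [2].

Section 2 recalls the derivatives and defines the class of functions. Section 3 constructs a Lyapunov function. Section 4 presents the method and derives (1). Section 5 contains the convergence and non-convergence theorems.

## 2 Fractional derivatives and target functions

Throughout the paper, $0<\alpha<1$.

**Definition 2.1** *(cf. [13]) Let $\psi\in C^1$ with $\psi'>0$, and let $\mu\in[0,1]$. For $\beta>0$ put*

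$$I_a^{\beta;\psi}v(t)=\frac1{\Gamma(\beta)}\int_{\min(a,t)}^{\max(a,t)}\psi'(y)\,|\psi(t)-\psi(y)|^{\beta-1}v(y)\,dy,$$

*and let $I_a^{0;\psi}$ be the identity. The oriented ψ-Hilfer derivative with terminal $a\ne t$ is*

$$\mathcal D_a^{\alpha,\mu;\psi}v(t)=I_a^{\mu(1-\alpha);\psi}\,\frac1{\psi'}\frac d{dt}\,I_a^{(1-\mu)(1-\alpha);\psi}v(t).$$

This is the left derivative if $a<t$, and minus the right derivative if $a>t$. The sign makes both sides reduce to $v'/\psi'$ at order one. We write $\mathcal D_a$ when $\psi(t)=t$. A substitution gives

$$\mathcal D_a^{\alpha,\mu;\psi}(v\circ\psi)(t)=\mathcal D_{\psi(a)}v(\psi(t)).\tag{2}$$

**Lemma 2.2** *(cf. [14, Eq. (14)]) Let $a=t+sh$, with $h>0$ and $s=\pm1$, and let $v$ be $C^1$ between $t$ and $a$. For $\mu<1$,*

$$\Gamma(1-\alpha)\,\mathcal D_av(t)=-s\,h^{-\alpha}v(a)+\int_0^hy^{-\alpha}v'(t+sy)\,dy. \tag{3}$$

*For $\mu=1$ the first term on the right is absent.*

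The cited formula is the case $s=-1$, and the other case follows by reflection.

**Definition 2.3** *Let $0<\nu\le L$. The class $\mathcal Q(L,\nu)$ consists of the functions $\ell:\mathbb R^d\to[0,\infty[$ with $L$-Lipschitz gradient for which $Z=\{\ell=0\}$ is nonempty and*

$$\ell(x)\ge\frac\nu2\,r(x)^2,\qquad r(x)=\operatorname{dist}(x,Z),\quad x\in\mathbb R^d .$$

*We put $\kappa=L/\nu$.*

Examples include the Rastrigin and Griewank functions, and every nonnegative periodic $C^2$ function with a nonempty set of zeros, all nondegenerate. Another example is

$$\ell(x)=|x|^2\bigl(2+\sin(10\ln|x|)\bigr).$$

Its minimizer is enclosed by infinitely many spheres of spurious local minima, so no gradient trajectory starting elsewhere converges to it.

We shall use the following combination of the Harnack and Schauder estimates. Here $B_t$ denotes the ball of radius $t$ about the origin.

**Theorem 2.4** *(cf. [7, Thms. 8.17, 8.18 and Cor. 6.3]) Let $v\geq0$ be a $C^{2,1/2}_{\rm loc}$ solution of $\Delta v+\langle a_1,\nabla v\rangle+a_0v=F$ in $B_1\subset\mathbb R^d$, where $a_0,a_1$ have $C^{0,1}$ norms at most $K$. Then*

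$$\|v\|_{C^{2,1/2}(B_{1/2})}\le C(d,K)\Bigl(\inf_{B_{1/2}}v+\|F\|_{C^{0,1}(B_1)}\Bigr).$$

## 3 Auxiliary results

Fix $\ell\in\mathcal Q(L,\nu)$ and $\gamma>0$. For $x\notin Z$ define

$$R(x)=\sqrt{2\ell(x)/L},\qquad \mathcal B(x)=B\bigl(x,R(x)/2\bigr),$$

and put $R=0$ on $Z$. Off $Z$, consider the operator

$$\mathcal LV=\Delta V-\gamma\langle\nabla\ln R,\nabla V\rangle=R^{\gamma}\operatorname{div}(R^{-\gamma}\nabla V)$$

and the seminorm

$$\|V\|_x=R(x)\sup|\nabla V|+R(x)^2\sup|D^2V|+R(x)^{5/2}[D^2V]_{1/2}.$$

The suprema and the Hölder seminorm are taken over $B(x,R(x)/4)$.

**Lemma 3.1** *The function $R$ is $1$-Lipschitz, and $R\le r\le\sqrt\kappa\,R$. On $\mathcal B(x)$ we have $R(x)/2\le R\le 3R(x)/2$. On that ball, $\nabla\ln R$ and $\nabla (R^p)$, for $1\le p\le2$, have Lipschitz constants at most $CR(x)^{-2}$ and $CR(x)^{p-2}$, with $C$ absolute.*

**Proof:** From $0\le\ell(x-\nabla\ell(x)/L)\le\ell(x)-|\nabla\ell(x)|^2/(2L)$ we get $|\nabla\ell|^2\le2L\ell$, that is, $|\nabla R|\le1$. Hence $R\le r$. The bound $r\le\sqrt\kappa R$ is the growth condition. The remaining claims follow from the chain rule and $|D^2\ell|\le L$ almost everywhere. ■

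In particular, $R(x)^2|\mathcal LV(x)|\le C(d,\gamma)\|V\|_x$.

We say that an open set $\Omega\subset\mathbb R^d\setminus Z$ has *Hardy constant* $\lambda\in]0,1]$ if

$$\lambda\int_\Omega R^{-\gamma-2}v^2\,dx\le\int_\Omega R^{-\gamma}|\nabla v|^2\,dx,\qquad v\in C_c^1(\Omega). \tag{4}$$

A *manifold of codimension $m$*, with $1\le m\le d$, will mean a $C^\infty$ embedded submanifold without boundary. For $m=d$ this is a discrete set. *Periodic* means periodic with respect to a lattice of rank $d$. Part (a) below comes from Avkhadiev's inequality [3], whose short proof we include.

**Proposition 3.2** *There is $c=c(d,\gamma)\in]0,1]$ such that the following hold.*

*(a) If $\gamma>d-2$, then $\mathbb R^d\setminus Z$ has Hardy constant $c\,\kappa^{-1-\gamma/2}$.*

*(b) If $Z$ is a manifold of codimension $m$ and $\gamma<m-2$, then every $z\in Z$ is the center of a ball $B$ such that $B\setminus Z$ has Hardy constant $c\,\kappa^{-1-\gamma/2}$. If $Z=\{z\}$, one can take $B=\mathbb R^d$.*

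*(c) If $\ell$ is periodic, $Z$ is a manifold of codimension $m$, and $\gamma>m-2$, then $\mathbb R^d\setminus Z$ has a positive Hardy constant.*

**Proof:** Suppose that a vector field $X$ satisfies $|X|\le Kr^{-\gamma-1}$ and $-\operatorname{div}X\ge\epsilon r^{-\gamma-2}$ in distributions on $\Omega$. Testing with $v^2$ gives

$$\epsilon\int r^{-\gamma-2}v^2\le2K\int r^{-\gamma-1}|v||\nabla v|.$$

By the Cauchy–Schwarz inequality and Lemma 3.1, (4) holds for $\lambda\le(\epsilon/2K)^2\kappa^{-1-\gamma/2}$.

Let $X_0=r^{-\gamma-2}\nabla(r^2/2)$. Since $|\nabla r|=1$ almost everywhere off $Z$,

$$|X_0|=r^{-\gamma-1},\qquad \operatorname{div}X_0=r^{-\gamma-2}\bigl(\Delta(r^2/2)-\gamma-2\bigr).$$

(a) The function $r^2-|x|^2$ is an infimum of affine functions, hence concave. Thus $\Delta(r^2/2)\le d$, and we take $X=X_0$.

(b) Near $z$ we have $\Delta(r^2/2)=m+O(r)$. If $Z=\{z\}$, this holds everywhere with no error term. We take $X=-X_0$ and $\epsilon=(m-2-\gamma)/2$.

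(c) We work on the torus $\mathbb T$. Cut off $X_0$ inside a tubular neighborhood of $Z$. This gives a field $X_1$, smooth off $Z$, with $-\operatorname{div}X_1\ge2\epsilon r^{-\gamma-2}$ on $\{0<r<r_0\}$, for some $\epsilon,r_0>0$.

Choose $\chi_1\in C_c^\infty(\mathbb T\setminus Z)$ with $\chi_1\ge0$ and $\chi_1\ge\operatorname{div}X_1+\epsilon r^{-\gamma-2}$ on $\{r\ge r_0\}$. Since $\gamma+2>m$, the function $r^{-\gamma-2}$ has infinite integral on each of the finitely many components of $\mathbb T\setminus Z$. Hence there is $\chi_2\in C_c^\infty(\{0<r<r_0\})$ with $0\le\chi_2\le\epsilon r^{-\gamma-2}$ that has the same integral as $\chi_1$ on each component.

A compactly supported smooth function of integral zero on a connected open set is the divergence of a compactly supported smooth field. Write $\chi_2-\chi_1=\operatorname{div}X_2$ in this way. Then $X=X_1+X_2$, lifted to $\mathbb R^d$, has the required properties. ■

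We now turn (4) into a Lyapunov function. It decreases on average even at the spurious minima of $\ell$.

**Proposition 3.3** *Let $\Omega$ have Hardy constant $\lambda$, and let $\omega\ge1$. Let $\phi>0$ be locally Lipschitz on $\Omega$, with $|\nabla\ln\phi|\le3/R$ and*

$$J=\int_\Omega\phi^{2\omega}R^{-\gamma-2}dx<\infty .$$

*Then there is a positive $V\in C^{2,1/2}_{\rm loc}(\Omega)$ with*

$$R^2\mathcal LV\le-\frac{\lambda}{2\omega}V. \tag{5}$$

*Moreover, for some $C=C(d,\gamma,\omega)$ and every $x\in\Omega$ with $\mathcal B(x)\subset\Omega$,*

$$V(x)\ge\phi(x),\qquad\|V\|_x\le CV(x),\qquad V(x)^{2\omega}\le C\lambda^{-2}R(x)^{\gamma+2-d}J. \tag{6}$$

**Proof:** Complete $C_c^1(\Omega)$ in the norm $(\int R^{-\gamma}|\nabla v|^2)^{1/2}$. By (4), the form

$$\int R^{-\gamma}\langle\nabla u,\nabla v\rangle-\frac\lambda2\int R^{-\gamma-2}uv$$

is bounded and coercive on this space. The Lax–Milgram theorem gives a weak solution $U$ with

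$$-R^2\mathcal LU=\frac\lambda2U+\phi^\omega,\qquad\int R^{-\gamma-2}U^2\le4\lambda^{-2}J. \tag{7}$$

Testing with the negative part of $U$ shows that $U\ge0$. The coefficients are locally Lipschitz, so $U\in C^{2,1/2}_{\rm loc}$ by interior regularity [7, Thms. 8.8 and 9.19]. Since $\mathcal LU<0$, the function $U$ has no interior minimum, and so $U>0$.

Let $\mathcal B(x)\subset\Omega$ and put $v(y)=U(x+R(x)y/2)$. By Lemma 3.1, $v$ solves an equation as in Theorem 2.4, with

$$K\le C,\qquad a_0\ge0,\qquad F\le-\phi(x)^\omega/C,\qquad\|F\|_{C^{0,1}}\le C\phi(x)^\omega.$$

For small $c=c(d,\gamma,\omega)>0$, the function $v-c\,\phi(x)^\omega(1-|y|^2)$ is therefore a supersolution of $\Delta+\langle a_1,\nabla\rangle$. By the maximum principle it is nonnegative. Thus $v\ge\frac34c\,\phi(x)^\omega$ on $B_{1/2}$, and Theorem 2.4 gives

$$\|v\|_{C^{2,1/2}(B_{1/2})}\le C\inf_{B_{1/2}}v .$$

In particular, $U$ is comparable to $U(x)$ on $B(x,R(x)/4)$. It follows that $\|U^{1/\omega}\|_x\le CU(x)^{1/\omega}$. Restricting the integral in (7) to this ball gives $U(x)^2R(x)^{d-\gamma-2}\le C\lambda^{-2}J$.

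Hence a suitable constant multiple $V$ of $U^{1/\omega}$ satisfies (6). Inequality (5) follows from (7) and the concavity of $t\mapsto t^{1/\omega}$. ■

## 4 Hilfer gradient method with random terminals

### 4.1 Design of the method

Let $\ell\in\mathcal Q(L,\nu)$. The target function is $f=\ell^{p/2}$, in one of two cases:

- **Case I:** $p=1+\alpha$.
- **Case II:** $p=2$, and $\ell$ is bounded.

Unless otherwise stated, $\mu\in[0,1[$, $q\in]0,1/2]$, and $\gamma$ is given by (1). For a step size $\theta>0$, put

$$H(x)=\left(\frac{\theta f(x)}{\Gamma(1-\alpha)}\right)^{1/(1+\alpha)} .$$

> **Algorithm 1: Hilfer FGM with random terminals**
>
> **Inputs:** $f$, parameters $\alpha,\mu,q,\theta$, and a point $x_0\notin Z$.
>
> **Initialization:** $x_{-1}=x_0-H(x_0)(1,\dots,1)$.
>
> **For** $k=0,1,2,\dots$ and $i=1,\dots,d$:
>
> 1. Draw independently $\xi_k^i=1$ with probability $q$, and $\xi_k^i=-1$ otherwise.
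> 2. Set $a_k^i=x_k^i+\xi_k^i\,(x_k^i-x_{k-1}^i)$.
> 3. Set $x_{k+1}^i=x_k^i-\theta\,\mathcal D_{a_k^i}f(x_k)$, with the derivative taken in the $i$-th variable.

When $\xi_k^i=-1$, the terminal is the previous iterate. Thus $q=0$ gives the untruncated iteration (60) of [14] for $\psi(t)=t$, with right derivatives used whenever the terminal lies to the right.

For a general $\psi$ onto $\mathbb R$, identity (2) transfers our results to the ψ-Hilfer method whose steps and reflections are made in the variables $\psi(x^i)$. We do not treat the variant of [14] that subtracts a ψ-derivative from $x^i$ itself for nonlinear $\psi$.

Write $a_k^i=x_k^i+s_k^ih_k^i$, with $s_k^i=\pm1$ and $h_k^i=|x_k^i-x_{k-1}^i|$. Expanding (3) at $x_k$ and keeping two terms gives

$$x_{k+1}^i=x_k^i+\frac{\theta}{\Gamma(1-\alpha)}\Bigl(s_k^i(h_k^i)^{-\alpha}f(x_k)-\hat\alpha\,(h_k^i)^{1-\alpha}\partial_if(x_k)\Bigr),\qquad\hat\alpha=\frac\alpha{1-\alpha}. \tag{8}$$

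All our results for $\mu<1$ hold, with the same proofs, when step 3 is replaced by (8). That version costs one function value and one gradient per iteration.

The relative step length is $\delta(x)=H(x)/R(x)$. It is a constant multiple of $R(x)^\sigma$, where $\sigma=0$ in Case I and $\sigma=\frac{1-\alpha}{1+\alpha}$ in Case II. In both cases $\bar\delta=\sup\delta$ is finite and tends to zero with $\theta$. In Case I,

$$\delta\equiv\bar\delta=\sqrt{L/2}\,\bigl(\theta/\Gamma(1-\alpha)\bigr)^{1/(1+\alpha)}.$$

We write $R_k,H_k,\delta_k$ for the values at $x_k$, and put $\tau_k=\sum_{j<k}\delta_j^2$. From now on, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $d,\alpha,q$, unless otherwise stated. We always assume that $\bar\delta$ is below a sufficiently small constant of this kind.

### 4.2 The size of the steps

Define $u_k^i$ by $h_k^i=H_k(1+u_k^i)$, and let $G_k=H_k\nabla\ln f(x_k)$. Then $|G_k|\le2\delta_k$. We call the state $(x_k,h_k,s_k)$ *admissible* if $x_k\notin Z$ and

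$$\max_i|u_k^i|\le C_0\delta_k,\qquad C_0=\frac{2\hat\alpha+2\sqrt d+1}{1-\alpha}.$$

The initial state is admissible, since $u_0=0$.

**Lemma 4.1** *If the state at time $k$ is admissible, so is the next one, and*

$$x_{k+1}^i-x_k^i=H_k\bigl(s_k^i-\alpha s_k^iu_k^i-\hat\alpha G_k^i+O(\delta_k^2)\bigr), \tag{9}$$

$$H_{k+1}=H_k\Bigl(1+\frac{\langle s_k,G_k\rangle}{1+\alpha}+O(\delta_k^2)\Bigr),\qquad G_{k+1}=G_k+O(\delta_k^2), \tag{10}$$

$$u_{k+1}^i=-\alpha u_k^i-\hat\alpha s_k^iG_k^i-\frac{\langle s_k,G_k\rangle}{1+\alpha}+O(\delta_k^2). \tag{11}$$

**Proof:** The segments of integration lie in $\mathcal B(x_k)$. By (3), Taylor's formula and Lemma 3.1, with $s=s_k^i$ and $h=h_k^i$,

$$x_{k+1}^i-x_k^i=\frac{\theta\,s\,h^{-\alpha}}{\Gamma(1-\alpha)}\Bigl(f+sh\,\partial_if-\frac{sh}{1-\alpha}\partial_if+O(\delta_k^2f)\Bigr),$$

where $f$ and $\partial_if$ are evaluated at $x_k$. Since $\theta fh^{-\alpha}/\Gamma(1-\alpha)=H_k(1+u_k^i)^{-\alpha}$, this is (9). In particular, $|x_{k+1}-x_k|\le C\delta_kR_k<R_k/4$.

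Taylor's formula for $\ln f$ and Lemma 3.1 now give (10) and $\delta_{k+1}=\delta_k(1+O(\delta_k))$. Dividing the absolute value of (9) by $H_{k+1}$ gives (11). Finally,

$$|u_{k+1}^i|\le(\alpha C_0+2\hat\alpha+2\sqrt d)\delta_k+O(\delta_k^2)=(C_0-1)\delta_k+O(\delta_k^2)\le C_0\delta_{k+1}.\qquad■$$

The lemma uses neither the growth condition nor the value of $q$. It shows that the algorithm is well defined, that each step has length comparable to $H_k$, and that its $i$-th component has sign $s_k^i$. Hence $s_{k+1}^i=\xi_{k+1}^is_k^i$, and the states form a Markov chain. All estimates below hold from any admissible initial state, so they can be restarted at stopping times.

### 4.3 The averaged dynamics

Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_k$. These variables determine $s_k$, $x_{k+1}$ and $u_{k+1}$. With $\rho=2q-1$,

$$\mathbb E_ks_{k+1}^i=\rho s_k^i,\qquad\mathbb E_k(s_{k+1}^is_{k+1}^j)=\rho^2s_k^is_k^j\quad(i\ne j). \tag{12}$$

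**Theorem 4.2** *To each function $V$ of class $C^{2,1/2}$ on $B(x_k,R_k/4)$ one can associate a corrected value $W_k[V]$, which is a function of the state at time $k$, such that*

$$|W_k[V]-V(x_k)|\le C\delta_k\|V\|_{x_k}, \tag{13}$$

$$\Bigl|\mathbb E_kW_{k+1}[V]-W_k[V]-\frac q{2(1-q)}H_k^2\,\mathcal LV(x_k)\Bigr|\le C\delta_k^{5/2}\|V\|_{x_k}. \tag{14}$$

**Proof:** Put $P_k=H_k\nabla V(x_k)$, $Q_k=H_k^2D^2V(x_k)$, and

$$A_k=\langle P_k,s_k\rangle,\qquad B_k=\sum_iP_k^is_k^iu_k^i.$$

We omit the index $k$, and write $\simeq$ for equality up to $O(\delta_k^{5/2}\|V\|_{x_k})$. Taylor's formula, (9) and (10) give

$$V(x_{k+1})-V(x_k)\simeq A-\alpha B-\hat\alpha\langle P,G\rangle+\tfrac12\langle Qs,s\rangle,$$

$$P_{k+1}\simeq P+\frac{\langle s,G\rangle}{1+\alpha}P+Qs,\qquad Q_{k+1}\simeq Q .$$

By (11) and (12),

$$\mathbb E_kA_{k+1}\simeq\rho\Bigl(A+\frac{\langle s,G\rangle\langle s,P\rangle}{1+\alpha}+\langle Qs,s\rangle\Bigr),$$

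$$\mathbb E_kB_{k+1}\simeq-\rho\Bigl(\alpha B+\hat\alpha\langle P,G\rangle+\frac{\langle s,G\rangle\langle s,P\rangle}{1+\alpha}\Bigr).$$

Define

$$W_k'=V(x_k)+\frac{A_k}{1-\rho}-\frac{\alpha B_k}{1+\alpha\rho}.$$

The terms in $A$ and $B$ cancel in the expected increment of $W'$, and we obtain

$$\mathbb E_kW_{k+1}'-W_k'\simeq\langle Ms,s\rangle-\frac{\hat\alpha\langle P,G\rangle}{1+\alpha\rho},\qquad M=\frac{1+\rho}{2(1-\rho)}Q+\frac{\rho\,PG^{T}}{(1-\rho)(1+\alpha\rho)}. \tag{15}$$

Now set

$$W_k[V]=W_k'+\frac1{1-\rho^2}\sum_{i\ne j}M_k^{ij}s_k^is_k^j .$$

Estimate (13) is immediate. Since $M_{k+1}\simeq M_k$, it follows from (12) that the last sum removes the off-diagonal part of $\langle Ms,s\rangle$ from (15). What remains is

$$\frac{1+\rho}{2(1-\rho)}\operatorname{tr}Q-\frac1{1+\alpha\rho}\Bigl(\frac\alpha{1-\alpha}-\frac\rho{1-\rho}\Bigr)\langle P,G\rangle=\frac{q}{2(1-q)}\bigl(\operatorname{tr}Q-b\langle P,G\rangle\bigr),$$

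where

$$b=\frac{2(\alpha-\rho)}{(1+\rho)(1-\alpha)(1+\alpha\rho)}.$$

This is the number $b$ in (1). Since $b\nabla\ln f=\gamma\nabla\ln R$, we get (14). ■

In every application of Proposition 3.3 below, $\omega$ depends only on $d$ and $\gamma$.

**Corollary 4.3** *Let $V$ be given by Proposition 3.3, and let $\bar\delta\le c\lambda^2$. There is a constant $c_1>0$ such that, whenever $\mathcal B(x_k)\subset\Omega$,*

$$\tfrac12V(x_k)\le W_k[V]\le2V(x_k),\qquad\mathbb E_kW_{k+1}[V]-W_k[V]\le-2c_1\lambda\delta_k^2V(x_k). \tag{16}$$

*At such times, $e^{c_1\lambda\tau_k}W_k[V]$ satisfies the supermartingale inequality.*

**Proof:** Insert (5) and (6) in (13) and (14). The error in (14) is absorbed because $\delta_k^{1/2}\le c^{1/2}\lambda$. The last assertion follows from $(1-t)e^t\le1$. ■

**Lemma 4.4** *Let $N$ be the first time at which $|x_N-x_0|\ge R_0/2$. Then $\mathbb P(N<\infty,\ \tau_N\le t)\le C(t+\delta_0)$ for all $t>0$. Moreover, $\tau_k\to\infty$ almost surely.*

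**Proof:** Take $V(x)=|x-x_0|^2/R_0^2$. For $k\le N$ we have $\|V\|_{x_k}\le C$, and $\delta_k$ is comparable to $\delta_0$. By (14), $W_k[V]-C\tau_k$ is a supermartingale up to time $N$.

The stopping time $N'=\min(N,\min\{k:\tau_k>t\})$ is bounded. Optional stopping and (13) give $\mathbb EV(x_{N'})\le C(t+\delta_0)$. On the event in question $V(x_{N'})\ge1/4$, which proves the estimate.

Now restart at the successive exit times. If one of them is infinite, then $\delta_k$ stays bounded below. Otherwise, for a small fixed $t$, each passage adds more than $t$ to $\tau$ with conditional probability at least $1/2$, and the conditional Borel–Cantelli lemma applies. In both cases $\tau_k\to\infty$. ■

## 5 Convergence of the method

### 5.1 Convergence to a global minimizer

**Theorem 5.1** *Let $\ell\in\mathcal Q(L,\nu)$, $\mu<1$ and $0<q\le1/2$. In Case I or II, suppose that $\gamma>d-2$ and $\bar\delta\le c\,\kappa^{-2-\gamma}$. Then, for every $x_0\notin Z$, the iterates of Algorithm 1 almost surely have finite length and converge to a global minimizer of $\ell$.*

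*For every $\eta\in]0,1[$, with probability at least $1-\eta$,*

$$\ell(x_k)\le C\,(\kappa/\eta)^{C}\exp\bigl(-c\,\kappa^{-1-\gamma/2}\tau_k\bigr)\,\ell(x_0)\qquad\text{for all }k\geq 0. \tag{17}$$

*In Case I we have $\tau_k=\bar\delta^{\,2}k$, so the convergence is linear.*

**Proof:** Let $\Omega=\mathbb R^d\setminus Z$, with $\lambda$ as in Proposition 3.2(a). Then $\mathcal B(x)\subset\Omega$ for every $x\in\Omega$. Choose $\beta$ to be the midpoint of $]d/(\gamma+2),1[$, let $2\omega=\gamma+2$, and put

$$S(x)=\bigl(R_0^2+|x-x_0|^2\bigr)^{1/2},\qquad\phi=R\,S^{-\beta},\qquad Y=S^{1-\beta}.$$

Since $R\le\sqrt2\,S$, we have $|\nabla\ln\phi|\le3/R$. Also,

$$J\le\int_{\mathbb R^d}S^{-\beta(\gamma+2)}dx=CR_0^{d-\beta(\gamma+2)}.$$

Proposition 3.3 provides a function $V\ge\phi$ with

$$V(x_0)\le C\lambda^{-1}R_0^{1-\beta}. \tag{18}$$

By Corollary 4.3, $e^{c_1\lambda\tau_k}W_k[V]$ is a positive supermartingale.

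Small values of $\phi$ could also occur far from $x_0$, so we need to control $S(x_k)$. The derivatives of $Y$ of order $j\le3$ are bounded by $CS^{1-\beta-j}$. Therefore

$$\|Y\|_x\le C\phi(x)\le C\min\{V(x),Y(x)\}.$$

Theorem 4.2 gives

$$\tfrac12Y(x_k)\le W_k[Y]\le2Y(x_k),\qquad\mathbb E_kW_{k+1}[Y]-W_k[Y]\le C\delta_k^2V(x_k).$$

In view of (16), $W_k[Y]+C\lambda^{-1}W_k[V]$ is a second positive supermartingale.

We apply the maximal inequality to both, and use $Y(x_0)=\phi(x_0)\le V(x_0)$. With probability at least $1-\eta$, for all $k$,

$$V(x_k)\le\frac{CV(x_0)}\eta e^{-c_1\lambda\tau_k},\qquad Y(x_k)\le\frac{CV(x_0)}{\lambda\eta}.$$

Since $R=\phi S^\beta\le VY^{\beta/(1-\beta)}$, it follows that

$$R_k\le C\Bigl(\frac{V(x_0)}{\lambda\eta}\Bigr)^{1/(1-\beta)}e^{-c_1\lambda\tau_k}. \tag{19}$$

Together with (18), this proves (17).

As $\eta$ is arbitrary, almost surely $R_k\le Ke^{-c_1\lambda\tau_k}$ for some finite random $K$. The length of the $k$-th step is at most $C\delta_kR_k$, which is a fixed multiple of $\delta_k^2R_k^{1-\sigma}$. The series

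$$\sum_k(\tau_{k+1}-\tau_k)\,e^{-(1-\sigma)c_1\lambda\tau_k}$$

converges by comparison with an integral. Hence the path has finite length and converges. The steps are comparable to $H_k$, so $H_k\to0$ and the limit belongs to $Z$. ■

Since $b\to\infty$ as $q\to0$, the theorem applies for every order and in every dimension once $q$ is small enough.

With the largest allowed step size in Case I, relative accuracy $\epsilon$ is reached in $O(\kappa^{5+5\gamma/2}\ln(2\kappa/(\eta\epsilon)))$ iterations. An exponent growing with $d$ cannot be avoided by methods that use local information. Indeed, a function in the class can be constant on a ball of radius comparable to $\sqrt\kappa$, apart from one hidden well of radius one, which is the standard obstruction of [11].

The normalization $\min\ell=0$ is needed for a single run to converge. It can be removed by the usual device of bisecting on the target level.

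**Corollary 5.2** *Let $F-\min F\in\mathcal Q(L,\nu)$, and suppose that $L$, $\nu$ and a number $F_0\le\min F$ are known. Let $(1+\alpha)b>d-2$. Then $n$ runs of Algorithm 1 in Case I produce, with probability at least $1-\eta$, a point $y$ with*

$$F(y)-\min F\le(3/4)^n\,(F(x_0)-F_0).$$

*They use $O(n\ln(2n/\eta))$ iterations in total, with a constant depending on $d,\alpha,q,\kappa$.*

**Proof:** We maintain a point $y$ and numbers $\underline F,E$ with $\underline F\le\min F\le F(y)\le\underline F+E$. Initially $y=x_0$, $\underline F=F_0$ and $E=F(x_0)-F_0$.

Put $\ell=F-\underline F-E/2$. Run the method from $y$ for at most $N$ iterations, with the largest step size allowed for $\mathcal Q(19L,\nu/17)$, and stop as soon as $\ell(x_k)\le E/4$. If this happens, replace $y$ by $x_k$. Otherwise, replace $\underline F$ by $\underline F+E/2$. In both cases replace $E$ by $3E/4$.

If $\min\ell\ge0$, the run is well defined by Lemma 4.1, and either outcome preserves the inequalities.

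Suppose instead that $t_0=-\min\ell\in]0,E/2]$. Define $\chi$ by $\chi(0)=0$ and the following continuous derivative: $\chi'=E/(32t_0+E)$ on $[0,t_0]$, $\chi'=1$ beyond $t_0+E/16$, and $\chi'$ affine in between. Then $1/17\le\chi'\le1$ and $0\le\chi''\le16/E$. Using $|\nabla F|^2\le2L(F-\min F)$, we find that

$$\tilde\ell=\chi(F-\min F)\in\mathcal Q(19L,\nu/17),$$

and $\tilde\ell=\ell$ wherever $\tilde\ell\ge E/16$. By Lemma 3.1, the runs for $\ell$ and $\tilde\ell$ coincide until they stop. Since $\ell(y)\le E/2$, estimate (17) shows that the run stops within $N=O(\ln(2n/\eta))$ iterations, except with probability $\eta/n$. A union bound over the $n$ runs completes the proof. ■

### 5.2 The exact rate in Case II

**Theorem 5.3** *Under the hypotheses of Theorem 5.1, in Case II, almost surely*

$$\lim_{k\to\infty}\frac{\ln\ell(x_k)}{\ln k}=-\frac{1+\alpha}{1-\alpha}.$$

**Proof:** In this proof, constants may also depend on $\ell$ and $\theta$. Recall that $\tau_{k+1}-\tau_k$ is a fixed multiple of $R_k^{2\sigma}$. By (19), the increments of $e^{2\sigma c_1\lambda\tau_k}$ are almost surely bounded. Hence $\tau_k\le K\ln k$ for $k\ge2$, with $K$ finite and random.

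Let $T_n$ be the first time at which $R_k\le e^{-n}$. It is finite by Theorem 5.1. Since $\tau_{T_n}\ge cT_ne^{-2\sigma n}$, we get

$$T_n\le e^{2\sigma n+o(n)}.$$

Restart (17) at $T_n$ with $\eta=n^{-2}$. By the Borel–Cantelli lemma, almost surely

$$\sup_{k\ge T_n}R_k\le e^{-n+o(n)}. \tag{20}$$

For large $n$ we have $R_{T_n}\ge e^{-n-1/4}$, because the relative steps are small. Thus $R_{T_{n+1}}<R_{T_n}/2$, and the iterates leave $\mathcal B(x_{T_n})$ by time $T_{n+1}$. The numbers $\delta_{T_n}\le Ce^{-\sigma n}$ are summable. Lemma 4.4 and the Borel–Cantelli lemma therefore give $\tau_{T_{n+1}}-\tau_{T_n}>n^{-2}$ for all large $n$. By (20), this requires

$$T_{n+1}-T_n\ge e^{2\sigma n-o(n)}.$$

Consequently, for $T_n\le k<T_{n+1}$, we have $\ln k=2\sigma n+o(n)$ and $\ln\ell(x_k)=-2n+o(n)$. The quotient tends to $-1/\sigma$. ■

### 5.3 Sharpness of the threshold

**Theorem 5.4** *Let $\ell\in\mathcal Q(L,\nu)$, $\mu<1$ and $0<q\le1/2$, and suppose that $Z$ is a manifold of codimension $m$. In Case I or II, for all sufficiently small $\theta$ and every $x_0\notin Z$, the following hold almost surely.*

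*(a) If $\ell$ is periodic and $\gamma>m-2$, the iterates converge to a global minimizer, at a linear rate in Case I.*

*(b) If $\gamma<m-2$, the iterates do not converge.*

*(c) If $Z$ is a single point and $\gamma<d-2$, then in Case I $|x_k|\to\infty$ exponentially fast.*

**Proof:** (a) Repeat the proof of Theorem 5.1 with $\lambda$ from Proposition 3.2(c), $\beta=1/2$ and $\omega=d+\gamma+1$. Since $R$ is bounded, $J=\int R^{2\omega-\gamma-2}S^{-\omega}$ is finite. The derivation of (19) did not use (18), so (19) and its consequences remain valid.

(b) The iterates cannot converge to a point outside $Z$, because the steps are comparable to $H_k$. Let $z\in Z$, and let $B=B(z,\epsilon)$ be a ball of finite radius as in Proposition 3.2(b). Since $\gamma+2<m$, the function $R^{-\gamma-2}$ is integrable on $\Omega=B\setminus Z$. Proposition 3.3 therefore applies with $\phi=1$ and $\omega=1$.

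Let $B'=B(z,\epsilon/2)$. Since $R(x)\le|x-z|$, the condition $x_k\in B'$ implies that $\mathcal B(x_k)$ and $\mathcal B(x_{k+1})$ lie in $\Omega$. Fix $j$. On the event $x_j\in B'$, the process $e^{c_1\lambda\tau_k}W_k[V]$ for $k\ge j$, stopped on leaving $B'$, is a positive supermartingale. Hence it is almost surely bounded.

Inside $B'$ we have $W_k[V]\ge1/2$, and $\tau_k\to\infty$ by Lemma 4.4. So the iterates leave $B'$ after time $j$. This holds for every $j$, and countably many balls $B'$ cover $Z$. Since $\lambda$ does not depend on $z$, one bound on $\theta$ serves for all of them.

(c) Let $Z=\{z\}$. Take $\Omega=\mathbb R^d\setminus\{z\}$, $\phi(x)=(1+|x-z|)^{-1}$ and $\omega=d$. Then $J<\infty$, and Corollary 4.3 shows that $\phi(x_k)\exp(c_1\lambda\bar\delta^{\,2}k)$ is almost surely bounded. ■

For example, apply the method directly to a periodic $\ell$ as in the theorem, with $q=1/2$. Then $\gamma=4\alpha/(1-\alpha)$, and the critical order is

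$$\alpha_c=\frac{m-2}{m+2}.$$

For small step sizes, the probability of converging to a global minimizer is one for $\alpha>\alpha_c$ and zero for $\alpha<\alpha_c$.

### 5.4 The roles of the type and of the reflections

The last result shows that both $\mu<1$ and $q>0$ are needed.

**Proposition 5.5** *In Case I or II, let $U$ be a bounded open set with $\overline U\cap Z=\emptyset$. Suppose that $f<E$ in $U$, while $f=E$ and $\nabla f\ne0$ on $\partial U$. Let $x_0\in U$. If $\mu=1$ or $q=0$, then for all sufficiently small $\theta$ every iterate of Algorithm 1 lies in $U$.*

**Proof:** Let $\mu=1$, with the derivative taken to be zero when $h_k^i=0$. Choose $K$ to bound $|\nabla f|$ and its Lipschitz constant near $\overline U$, and write $w_k=x_{k+1}-x_k$. By Lemma 2.2,

$$w_k^i=-\theta_k^i\bigl(\partial_if(x_k)+e_k^i\bigr),\qquad\theta_k^i=\frac{\theta|w_{k-1}^i|^{1-\alpha}}{\Gamma(2-\alpha)},\qquad|e_k^i|\le K|w_{k-1}^i|.$$

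By induction, while the iterates are in $U$, the steps tend to zero uniformly as $\theta\to0$, and $\theta_k^i\le1/(2K)$. Hence $\langle\nabla f(x_k),w_k\rangle\le-2K|w_k|^2+K|w_k||w_{k-1}|$, which gives

$$f(x_{k+1})+\tfrac K2|w_k|^2\le f(x_k)+\tfrac K2|w_{k-1}|^2.$$

Thus $f(x_k)\le f(x_0)+o(1)$ as $\theta\to0$, and no step can reach $\partial U$.

Now let $\mu<1$ and $q=0$. Formula (15) remains valid for $\rho=-1$. For a fixed smooth $V$ and $x_k\in U$, it reads

$$W_{k+1}'-W_k'=-\frac{H_k^2}{f}\left(\frac{\alpha\langle\nabla f,\nabla V\rangle}{(1-\alpha)^2}+\frac{\langle s_k,\nabla f\rangle\langle s_k,\nabla V\rangle}{2(1-\alpha)}\right)+O(H_k^{5/2}),$$

with a constant independent of $\theta$.

Choose $\epsilon>0$ such that $f(x_0)<E-4\epsilon$ and $\nabla f\ne0$ on $\overline U\cap\{f\ge E-4\epsilon\}$. Take $V$ sufficiently close to $f$ in $C^1(\overline U)$, and then take $\theta$ small. We then have $|W_k'-f(x_k)|<\epsilon$, the function $f$ varies by less than $\epsilon$ along each step, and $W_{k+1}'<W_k'$ whenever $f(x_k)\ge E-4\epsilon$.

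Each excursion above the level $E-4\epsilon$ starts below $E-3\epsilon$, and therefore stays below $E-\epsilon$. Again no step reaches $\partial U$. ■

## 6 Conclusions

The type of the Hilfer derivative changes what a short-memory gradient method can do. At small step sizes, the Caputo type remains in the well where it starts. Every other type contains a function-value term which, combined with random reflections of the terminal, acts as a thermal search with the explicit inverse temperature (1). For smooth functions with quadratic growth and minimum value zero, this gives almost sure global convergence above a sharp threshold, with constant parameters, and at a linear rate when the target is $\ell^{(1+\alpha)/2}$.

The case of equality in the threshold remains open. Our bounds on the step size and on the number of iterations are conservative, and we do not claim that they improve on derivative-free random search in the worst case. It would be useful to determine the largest admissible step size, and to see whether a variable order, which changes the temperature along the path, reduces the dependence on $\kappa$.
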